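# A viscosity approximation method for quasi variational inclusion and fixed point problems without common solutions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the viscosity scheme in which $m$ forward–backward steps of size $\lambda$ precede a nonexpansive mapping. We assume that the inclusion and the fixed point problem are each solvable, but not that they share a solution. The sets of admissible pairs $(m,\lambda)$ on which the scheme can converge turn out to be exactly the $F_\sigma$ sets, and each of them occurs for $C^\infty$ data in $\mathbb R^3$. For instance, the one-step scheme may converge for every admissible $\lambda$ while the two-step scheme converges only for rational $\lambda$. In contrast, if the space is finite-dimensional and each operator is real-analytic or polyhedral, the scheme converges for all admissible parameters. This follows from an exact range formula for compositions. In finite dimensions we identify the largest class of averaged mappings that contains the affine projections and on which the formula holds. Both results are applied to local gradient descent.

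**Key Words and Phrases:** Nonexpansive mapping, variational inclusion, viscosity approximation, inconsistent problem, displacement mapping, local gradient descent.

**Mathematics Subject Classification:** 47H05, 47H09, 47H10, 47J25, 90C25.

## 1. Introduction

Let $H$ be a real Hilbert space, $A:H\to H$ an $\alpha$-inverse-strongly monotone mapping and $M:H\to2^H$ a maximal monotone mapping. We write $VI(H,A,M)$ for the solution set of the quasi variational inclusion

$$0\in Au+Mu. \tag{1.1}$$

Convex minimization and the classical variational inequality are special cases. For $0<\lambda<2\alpha$, the solutions are the fixed points of the forward–backward mapping

$$T_\lambda=J_M^\lambda(I-\lambda A),\qquad J_M^\lambda=(I+\lambda M)^{-1}.$$

Let $S:H\to H$ be nonexpansive, with fixed point set $F(S)$. In 2008, Zhang, Lee and Chan [17] approximated a point of $F(S)\cap VI(H,A,M)$ by a Halpern iteration of $ST_\lambda$. In 2011, Petrot, Wangkeeree and Kumam [14] combined this with the viscosity method of Moudafi [12]. They considered

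$$x_{n+1}=\alpha_nf(x_n)+\beta_nx_n+\gamma_nST_\lambda^mx_n, \tag{1.2}$$

where $f$ is a contraction and the coefficients lie in $[0,1]$ and satisfy

(i) $\alpha_n+\beta_n+\gamma_n=1$;

(ii) $\alpha_n\to0$ and $\sum\alpha_n=\infty$;

(iii) $0<\liminf\beta_n\le\limsup\beta_n<1$.

Their Theorem 3.1 takes $m=2$ and their Theorem 3.2 takes $m=1$. When a common solution exists, the two schemes have the same limit, so the second step seems harmless.

We ask whether it remains harmless under the weaker hypothesis

$$F(S)\ne\emptyset\quad\text{and}\quad VI(H,A,M)\ne\emptyset. \tag{H}$$

Put $\mathbb N=\{1,2,\dots\}$ and $\Pi=\mathbb N\times(0,2\alpha)$. The scheme converges exactly on the *convergence region*

$$\mathcal R=\{(m,\lambda)\in\Pi:F(ST_\lambda^m)\ne\emptyset\}$$

(Theorem 3.1). Which subsets of $\Pi$ are convergence regions, and for which data is $\mathcal R=\Pi$?

For two projections, Cheney and Goldstein [7] showed that the composition has a fixed point exactly when the distance between the sets is attained. Examples of De Pierro [8] and of Baillon, Combettes and Cominetti [2] show that, for three projections, existence can depend on their order or on a relaxation parameter. On the positive side, Bauschke and Moursi [4] used the Brezis–Haraux theorem [6] to prove that, for averaged mappings $U_i$, the two sides of

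$$\operatorname{ran}(I-U_r\cdots U_1)=\operatorname{ran}(I-U_1)+\dots+\operatorname{ran}(I-U_r) \tag{1.3}$$

have the same closure. This provides approximate fixed points, but does not decide whether a fixed point exists. In the analysis of local fixed point methods by Malinovsky et al. [10], existence is a standing assumption.

In this paper we show that the convergence regions are precisely the $F_\sigma$ subsets of $\Pi$ (Theorems 3.1 and 3.2). For fixed $\lambda$ we determine, in each dimension, the possible sets of good exponents $m$ (Theorem 3.3). We then characterize, in finite dimensions, the mappings for which (1.3) holds without closures against all affine projections, and prove (1.3) for compositions of such mappings, all but at most one averaged (Theorem 3.6). Analytic and piecewise affine mappings qualify. Thus $C^\infty$ data permit every conceivable behavior, while analytic data in finite dimensions always give convergence under (H).

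As in [2, 8], our examples rest on non-attainment along an unbounded direction. The induction in Theorem 3.6 is a form of facial reduction [5], and analyticity is used as in Rockafellar's faithfully convex functions [15].

## 2. Preliminaries

A mapping $U$ is *averaged* if, for some $c>0$,

$$\|Ux-Uy\|^2+c\|(I-U)x-(I-U)y\|^2\le\|x-y\|^2\quad\forall x,y\in H, \tag{2.1}$$

and *firmly nonexpansive* if this holds with $c=1$. We use the following facts from [3]. Metric projections $P_C$ and resolvents are firmly nonexpansive, and $J_M^\lambda x$ is continuous in $\lambda>0$. The mapping $I-\lambda A$ is averaged for $0<\lambda<2\alpha$. Compositions and convex combinations of averaged mappings are averaged. A $1/\alpha$-Lipschitz gradient of a convex function is $\alpha$-inverse-strongly monotone.

In finite dimensions, we call an operator *polyhedral* if its graph is a finite union of closed convex polyhedra. A single-valued polyhedral mapping is called *piecewise affine*.

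**Lemma 2.1.** ([14, Theorem 3.1] with $A=M=0$.) *Let $U$ be nonexpansive with $F(U)\neq\emptyset$, and assume* (i)–(iii). *Then $x_{n+1}=\alpha_nf(x_n)+\beta_nx_n+\gamma_nUx_n$ converges strongly to the point $z=P_{F(U)}f(z)$.*

**Lemma 2.2.** ([16]) *Let $\{x_n\}$ and $\{w_n\}$ be bounded, with $x_{n+1}=\beta_nx_n+(1-\beta_n)w_n$. If* (iii) *holds and $\limsup(\|w_{n+1}-w_n\|-\|x_{n+1}-x_n\|)\le0$, then $w_n-x_n\to0$.*

**Lemma 2.3.** ([13]) *If $U:H\to H$ is nonexpansive, the closure of $\operatorname{ran}(I-U)$ is convex.*

**Lemma 2.4.** *Let $\dim H<\infty$, and let $U_1,\dots,U_r$ be nonexpansive, all but at most one averaged. If $F(U_r\cdots U_1)=\emptyset$, there is a unit vector $d$ such that*

$$\sum_{i=1}^r\langle d,U_ip_i-p_i\rangle\ge0\quad\forall p_1,\dots,p_r\in H.$$

*Proof.* For $t\in(0,1)$, let $u_0$ be the fixed point of the contraction $(1-t)U_r\cdots U_1$. Put $u_i=U_iu_{i-1}$ and $R=\|u_0\|$. As $t\to0$ we have $R\to\infty$, since a cluster point of $u_0$ would be fixed by the composition. Pass to a sequence along which $u_0/R\to d$.

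We have $\|u_i\|\le\|u_{i-1}\|+\|U_i0\|$ and $u_r=u_0/(1-t)$. Hence $\|u_i\|=R+O(1)$ for all $i$, and $u_r-u_0=O(1)$. If $U_i$ is averaged, (2.1) applied to $u_{i-1}$ and $0$ gives $u_i-u_{i-1}=O(\sqrt R)$. The same bound follows for the remaining index, because the increments sum to $u_r-u_0$. So $u_i/R\to d$ for every $i$.

Expanding $\|u_i-U_ip_i\|^2\le\|u_{i-1}-p_i\|^2$ gives

$$\|u_i\|^2-\|u_{i-1}\|^2\le2\langle u_i,U_ip_i\rangle-2\langle u_{i-1},p_i\rangle+\|p_i\|^2.$$

The left sides have a nonnegative sum. Add these inequalities, divide by $2R$ and pass to the limit. $\square$

**Lemma 2.5.** *Let $U$ be nonexpansive, $\|d\|=1$, and $\tau=\inf_x\langle d,Ux-x\rangle\in[-\infty,\infty)$.*

(1) *For every $y$, $\langle d,U(y+sd)-(y+sd)\rangle\to\tau$ as $s\to\infty$.*

(2) *If the infimum is attained at $x$, then $U(x+td)=Ux+td$ for all $t\ge0$.*

*Proof.* For every $x$,

$$\langle d,U(y+sd)-Ux\rangle\le\|y+sd-x\|=s+\langle d,y-x\rangle+o(1),$$

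which gives (1). In (2), the vector $U(x+td)-Ux$ has norm at most $t$, and its inner product with $d$ is at least $t$. $\square$

The next two lemmas serve the constructions. Points of $\mathbb R^\ell\times\mathbb R$ are written $(y,s)$.

**Lemma 2.6.** *Let $\Omega\subset\mathbb R^\ell$ be an $F_\sigma$ set and $\varepsilon>0$. There is a $C^\infty$ function $\varphi\ge0$ on $\mathbb R^\ell\times\mathbb R$ with the following properties.*

(1) *At every point, its second derivative in the direction $(v,t)$ lies between $-\varepsilon\|v\|^2$ and $\varepsilon(\|v\|^2+t^2)$.*

(2) *$\partial_s\varphi\le0$. If $\partial_s\varphi(y,s)=0$, then $\varphi$ and $\nabla\varphi$ vanish at $(y,s')$ for all $s'\ge s$.*

(3) *$\partial_s\varphi(y,s)=0$ for some $s$ if and only if $y\in\Omega$.*

*Proof.* Write $\Omega=\bigcup Z_j$ with closed sets $Z_1\subset Z_2\subset\cdots$. For each $j$ and each closed rational ball disjoint from $Z_j$, choose a compactly supported $C^\infty$ function with values in $[0,j]$ that vanishes on $Z_j$ and equals $j$ on the ball. List these functions and the zero function as $\omega_1,\omega_2,\dots$, allowing repetitions. Then $\sup_k\omega_k(y)$ is at most $j$ on $Z_j$ and is infinite off $\Omega$.

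Let $\psi\in C^\infty(\mathbb R)$ vanish on $(-\infty,0]$, with $\psi''>0$ on $(0,1)$ and $\psi''=0$ elsewhere. Put $\varphi_k(y,s)=\psi(\omega_k(y)-s)$. Every derivative of $\varphi_k$ of positive order is bounded. Its second derivative in the direction $(v,t)$ is

$$\psi''\cdot(\langle\nabla\omega_k,v\rangle-t)^2+\psi'\cdot\langle\nabla^2\omega_k\,v,v\rangle .$$

So if $\varepsilon_k>0$ tends to zero fast enough, $\varphi=\sum\varepsilon_k\varphi_k$ converges locally uniformly with all derivatives and satisfies (1). Finally,

$$\partial_s\varphi=-\sum\varepsilon_k\psi'(\omega_k(y)-s)$$

is nonpositive, and vanishes exactly when $s\ge\sup_k\omega_k(y)$. This gives (2) and (3). $\square$

Given numbers $\frac1{2\alpha}\ge q_1>\dots>q_\ell>0$ and $(m,\lambda)\in\Pi$, put

$$Q=\operatorname{diag}(q_i),\qquad D_\lambda=I-\lambda Q,\qquad t_i=(1-\lambda q_i)^m\in(0,1).$$

**Lemma 2.7.** (1) *The pair $(t_1,t_2)$ determines $(m,\lambda)$.*

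(2) *The ratios $(1-t_1):(1-t_2):(1-t_3)$ determine $m$, and they also determine $\lambda$ if $m\ge2$.*

*Proof.* Suppose that $a\log(1-\lambda q)-a'\log(1-\lambda'q)$ takes the same value at three points $q\in[0,\frac1{2\alpha}]$. By Rolle's theorem, the identity $a\lambda(1-\lambda'q)=a'\lambda'(1-\lambda q)$ holds for two values of $q$, hence for all. Thus $a=a'$ and $a\lambda=a'\lambda'$.

For (1), apply this with $a=m$ and $a'=m'$ at $0,q_1,q_2$. For (2), suppose that

$$1-(1-\lambda q)^m-c\,[1-(1-\lambda'q)^{m'}]$$

vanishes at $q_1,q_2,q_3$ for some $c>0$. It also vanishes at $0$, so its derivative has three zeros. At these zeros the observation applies with $a=m-1$ and $a'=m'-1$. $\square$

## 3. Main results

**Theorem 3.1.** *Let $H$ be a real Hilbert space, and assume* (i)–(iii). *If $(m,\lambda)\in\mathcal R$, the sequence* (1.2) *converges strongly. If $(m,\lambda)\in\Pi\setminus\mathcal R$, it is unbounded. Moreover, $\mathcal R$ is an $F_\sigma$ subset of $\Pi$.*

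*Proof.* Put $U_\lambda=ST_\lambda^m$. The first assertion is Lemma 2.1.

Suppose that $\{x_n\}$ is bounded. For large $n$ we have $x_{n+1}=\beta_nx_n+(1-\beta_n)w_n$, where

$$w_n=U_\lambda x_n+\frac{\alpha_n}{1-\beta_n}\big(f(x_n)-U_\lambda x_n\big)=U_\lambda x_n+o(1).$$

Lemma 2.2 gives $x_n-U_\lambda x_n\to0$. By demiclosedness, every weak cluster point is fixed by $U_\lambda$, so $(m,\lambda)\in\mathcal R$.

It remains to show, for fixed $m$ and $k$, that the set of $\lambda$ for which $U_\lambda$ has a fixed point of norm at most $k$ is closed in $(0,2\alpha)$. Let $\lambda_j\to\lambda$, $z_j=U_{\lambda_j}z_j$ and $\|z_j\|\le k$. We may assume $z_j\rightharpoonup z$. Since $U_\lambda z$ is continuous in $\lambda$,

$$\|z_j-U_\lambda z\|\le\|z_j-z\|+o(1).$$

Weak convergence also gives $\|z_j-U_\lambda z\|^2=\|z_j-z\|^2+\|z-U_\lambda z\|^2+o(1)$. Hence $U_\lambda z=z$, and $\|z\|\le k$. $\square$

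There is no other restriction on $\mathcal R$. We call $\{\lambda:(1,\lambda)\in\mathcal E\}$ the *first row* of a set $\mathcal E\subset\Pi$.

**Theorem 3.2.** *Let $\alpha>0$ and let $\mathcal E\subset\Pi$ be an $F_\sigma$ set.*

(a) *There are data on $\mathbb R^3$ satisfying* (H) *with $\mathcal R=\mathcal E$. One can take $M=0$, $A$ a diagonal matrix independent of $\mathcal E$, and $S$ firmly nonexpansive and of class $C^\infty$.*

(b) *Suppose that the first row of $\mathcal E$ is $\emptyset$ or $(0,2\alpha)$. Then there are data on $\mathbb R^4$ satisfying* (H) *with $\mathcal R=\mathcal E$, where $M=0$, $A$ is the gradient of a $C^\infty$ convex function, and $S$ is the projection onto a hyperplane.*

*The condition in* (b) *is necessary whenever $M=0$ and $S$ is a metric projection.*

*Proof.* We give two constructions on $\mathbb R^\ell\times\mathbb R$, both with $M=0$. Put $p=(1,\dots,1)\in\mathbb R^\ell$.

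*First construction.* Let $\Omega$ be an $F_\sigma$ set containing $p$, and take $\varphi$ from Lemma 2.6 with $\varepsilon=1/2$. Define

$$A(y,s)=(Qy,0),\qquad h(y,s)=\tfrac14\|y-p\|^2+\varphi(y,s),\qquad S=I-\nabla h.$$

The Hessian of $h$ lies between $0$ and $I$, so $S$ is firmly nonexpansive. It fixes $(p,s)$ for large $s$, and $A0=0$. Thus (H) holds.

We have $T_\lambda^m(y,s)=(w,s)$ with $w_i=t_iy_i$. By Lemma 2.6(2), the equation $S(w,s)=(y,s)$ holds if and only if $\partial_s\varphi(w,s)=0$ and $y=(w+p)/2$. Solving for $w$, we obtain

$$(m,\lambda)\in\mathcal R\iff w(m,\lambda)\in\Omega,\qquad w_i(m,\lambda)=\frac{t_i}{2-t_i}. \tag{3.1}$$

Take $\ell=2$ and $\Omega=\{p\}\cup w(\mathcal E)$. This set is $\sigma$-compact, because $\mathcal E$ is $\sigma$-compact and $w$ is continuous. The map $w$ omits the value $p$, and it is injective by Lemma 2.7(1). Hence $\mathcal R=\mathcal E$, which proves (a).

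*Second construction.* Let $\Omega$ be an $F_\sigma$ set containing $0$, and take $\varphi$ with $\varepsilon=q_\ell$. Define

$$g(y,s)=\tfrac12\langle Qy,y\rangle+\varphi(y,s),\qquad A=\nabla g,\qquad S=P_C,\quad C=\{(y,s):\langle p,y\rangle=1\}. \tag{3.2}$$

The Hessian of $g$ lies between $0$ and $I/\alpha$, and $(0,s)$ minimizes $g$ for large $s$. Thus (H) holds.

The mapping $S$ preserves the last coordinate, and $T_\lambda$ never decreases it. So if $z=(y,s)$ is fixed by $ST_\lambda^m$, then $\partial_s\varphi$ vanishes at $T_\lambda^kz$ for $0\le k<m$. Then $\nabla\varphi$ vanishes there too. It follows that $T_\lambda^kz=(D_\lambda^ky,s)$ for $k\le m$, and that $D_\lambda^ky\in\Omega$ for $k<m$. Moreover, $\langle p,y\rangle=1$ and $y-D_\lambda^my\in\mathbb Rp$, which force $y$ to be the point $y(m,\lambda)$ with coordinates

$$y_i(m,\lambda)=\frac{(1-t_i)^{-1}}{\sum_j(1-t_j)^{-1}}.$$

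Conversely, if $D_\lambda^ky(m,\lambda)\in\Omega$ for all $k<m$, then $(y(m,\lambda),s)$ is fixed for large $s$. Therefore

$$(m,\lambda)\in\mathcal R\iff D_\lambda^ky(m,\lambda)\in\Omega\ \text{ for }0\le k<m. \tag{3.3}$$

Choose the $\sigma$-compact set

$$\Omega=\{0\}\cup\{D_\lambda^ky(m,\lambda):(m,\lambda)\in\mathcal E,\ 0\le k<m\}. \tag{3.4}$$

All coordinates of $y(m,\lambda)$ are positive, so the points with $k\ge1$ satisfy $\langle p,\cdot\rangle<1$. Hence (3.3) reduces to

$$(m,\lambda)\in\mathcal R\iff y(m,\lambda)\in y(\mathcal E). \tag{3.5}$$

For $\ell=3$, Lemma 2.7(2) and the condition on the first row give $\mathcal R=\mathcal E$. This proves (b).

Finally, for any closed convex $C$, the fixed points of $P_C(I-\lambda A)$ are the solutions of the variational inequality for $A$ on $C$. They do not depend on $\lambda$, which gives the last assertion. $\square$

In particular, the scheme of [14] with $m=1$ may converge for all $\lambda$ while the scheme with $m=2$ converges exactly for rational $\lambda$. By Theorem 3.1 and Baire's theorem, neither can converge exactly for irrational $\lambda$.

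We next fix $\lambda$ and put $E_\lambda=\{m:(m,\lambda)\in\mathcal R\}$. Since $E_\lambda$ is unchanged when we append coordinates on which $A$ and $M$ vanish and $S$ is the identity, the following theorem covers every dimension.

**Theorem 3.3.** *Fix $\lambda\in(0,2\alpha)$ and consider data satisfying* (H).

(a) *If $\dim H=1$, then $E_\lambda=\mathbb N$.*

(b) *If $\dim H=2$, every subset of $\mathbb N$ occurs as $E_\lambda$. If in addition $S$ is a metric projection, the sets that occur are exactly $\emptyset$, $\mathbb N$ and the segments $\{1,\dots,k\}$.*

(c) *If $\dim H=3$, every subset of $\mathbb N$ occurs with $S$ the projection onto a plane.*

*Also, if $\dim H\le2$ and $M=0$, then $\mathcal R\ne\{(2,\alpha/2)\}$. So the dimension in Theorem* 3.2(a) *is minimal among data with $M=0$.*

*Proof.* We begin with the examples. Let $E\subset\mathbb N$ and $\mathcal E=E\times\{\lambda\}$.

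In the first construction with $\ell=1$, the map $m\mapsto w(m,\lambda)$ is injective. So $\Omega=\{1\}\cup w(\mathcal E)$ gives $E_\lambda=E$ in the plane.

In the second construction with $\ell=2$, choose $q_2$ so that $(1-\lambda q_2)^2=1-\lambda q_1$. Then $(1-t_1)/(1-t_2)=1+t_2$ determines $m$, and (3.5) gives (c).

In the second construction with $\ell=1$ we have $y(m,\lambda)=1$. By (3.3), the choice $\Omega=\{0\}\cup\{(1-\lambda q_1)^j:0\le j<k\}$ gives $E_\lambda=\{m:m\le k\}$, for each $k=0,1,\dots,\infty$.

We turn to the restrictions. Suppose that $\dim H\le2$ and that some $k$ is missing from $E_\lambda$. Then $S$ and $T_\lambda$ have no common fixed point. Apply Lemma 2.4 to $ST_\lambda^k$, taking all but one of the $p_i$ to be fixed points of their mappings. This gives a unit vector $d$ with

$$\langle d,Sx-x\rangle\ge0,\qquad\langle d,T_\lambda x-x\rangle\ge0\qquad\forall x\in H. \tag{3.6}$$

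By Lemma 2.5(2), both $F(S)$ and $F(T_\lambda)$ contain a ray with direction $d$. On a line two such rays meet, which proves (a).

Now let $\dim H=2$, $m\in E_\lambda$, $z=ST_\lambda^mz$ and $z_j=T_\lambda^jz$. The $m+1$ displacements around this cycle sum to zero, so by (3.6) each is orthogonal to $d$. Thus $z_j=z+a_je$ for $j\le m$, where $e\perp d$ is a unit vector.

We have $z_1\ne z$, since otherwise $z$ would be a common fixed point. For $u\in F(T_\lambda)$ and $1\le j\le m$, (2.1) gives $\|z_j-u\|<\|z-u\|$, that is,

$$a_j^2<2a_j\langle u-z,e\rangle.$$

So we may orient $e$ to make $a_1,\dots,a_m$ all positive.

If $S=P_C$, then $z=P_C(z+a_me)$ implies $z=P_C(z+a_je)$. Hence $1,\dots,m\in E_\lambda$, which completes (b).

If $M=0$, then $a_1e=-\lambda Az$, and $a_m\le ma_1$ by nonexpansiveness. Hence $z=S(z-\lambda'Az)$ with $\lambda'=\lambda a_m/a_1\in(0,m\lambda]$. For $(m,\lambda)=(2,\alpha/2)$ this places $(1,\lambda')$ in $\mathcal R$, which proves the last assertion. $\square$

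We now isolate the property that fails in these examples.

**Definition 3.4.** Let $\dim H<\infty$. A nonexpansive mapping $U:H\to H$ has *property* (P) if the following holds for every linear subspace $V$ and every $\xi\in V$: whenever the equation

$$P_V(x-Ux)=\xi$$

has a solution in $H$, it has a solution in every translate $y+V$.

**Proposition 3.5.** *A nonexpansive mapping on a finite-dimensional space has property* (P) *if it is real-analytic or piecewise affine.*

*Proof.* Let $P_V(x_1-Ux_1)=\xi$, and fix $y$. We need a fixed point of the nonexpansive mapping

$$\widetilde U:V\to V,\qquad\widetilde Uv=P_V(U(y+v)-y)+\xi.$$

For every unit vector $d\in V$, Lemma 2.5(1) gives

$$\inf_{v\in V}\langle d,\widetilde Uv-v\rangle=\inf_{x\in H}\langle d,Ux-x\rangle+\langle d,\xi\rangle\le0, \tag{3.7}$$

where the inequality comes from $x=x_1$.

Suppose that $U$ is piecewise affine. Then $\operatorname{ran}(I-\widetilde U)$ is a finite union of polyhedra. It is therefore closed, and it is convex by Lemma 2.3. By (3.7) it cannot be strictly separated from $0$, so it contains $0$.

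Suppose that $U$ is analytic. We use induction on $\dim V$, the case $V=\{0\}$ being trivial. If $F(\widetilde U)=\emptyset$, Lemma 2.4 with $r=1$ gives a unit vector $d\in V$ for which equality holds in (3.7). Then $x_1$ minimizes $\langle d,Ux-x\rangle$. Hence $U(x_1+td)=Ux_1+td$ for $t\ge0$, and by analyticity for all real $t$. Lemma 2.5(1), applied to $-d$ along this line, shows that $x_1$ also maximizes $\langle d,Ux-x\rangle$. So $\langle d,x-Ux\rangle=\langle d,\xi\rangle$ for all $x$.

The induction hypothesis for $V'=V\cap d^\perp$ gives $x\in y+V'$ with $P_{V'}(x-Ux)=P_{V'}\xi$. Then $P_V(x-Ux)=\xi$, a contradiction. $\square$

**Theorem 3.6.** *Let $\dim H<\infty$.*

(a) *Let $U_1,\dots,U_r$ be nonexpansive mappings with property* (P), *all but at most one averaged. Then each $\operatorname{ran}(I-U_i)$ is convex, formula* (1.3) *holds, and $U_r\cdots U_1$ has property* (P).

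(b) *Conversely, let $U$ be nonexpansive and suppose that*

$$\operatorname{ran}(I-P_LU)=\operatorname{ran}(I-P_L)+\operatorname{ran}(I-U)$$

*for every affine subspace $L$. Then $U$ has property* (P).

*Thus the averaged mappings with property* (P) *form the largest class of averaged mappings that contains the affine projections and on which* (1.3) *holds.*

*Proof.* For $L=y+V$ we have $\operatorname{ran}(I-P_L)=V^\perp$ and

$$x-P_LUx=P_{V^\perp}(x-y)+P_V(x-Ux).$$

Intersecting both sides of the equality in (b) with $V$ gives $P_V(I-U)(L)=P_V(I-U)(H)$. This proves (b).

For (a), we first prove by induction on $\dim H$ that

$$0\in\sum_i\operatorname{conv}\operatorname{ran}(I-U_i)\ \Longrightarrow\ F(U_r\cdots U_1)\ne\emptyset. \tag{3.8}$$

Dimension zero is trivial. Suppose that the hypothesis of (3.8) holds and its conclusion fails. Take $d$ from Lemma 2.4, and put

$$\tau_i=\inf_x\langle d,U_ix-x\rangle,\qquad W_i=\{x:\langle d,U_ix-x\rangle=\tau_i\}.$$

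By that lemma, the $\tau_i$ are finite and $\sum\tau_i\ge0$. Write

$$0=\sum_i\sum_j\theta_{ij}(U_ip_{ij}-p_{ij}),\qquad\theta_{ij}>0,\quad\sum_j\theta_{ij}=1. \tag{3.9}$$

Taking the inner product with $d$ shows that $\sum\tau_i=0$ and $p_{ij}\in W_i$.

Let $H'=d^\perp$. By (P) with $V=\mathbb Rd$, every line $y+\mathbb Rd$ with $y\in H'$ meets $W_i$. By Lemma 2.5(2), $y+sd\in W_i$ for all large $s$, and there is a point $U_i'y\in H'$, independent of $s$, such that

$$U_i(y+sd)=U_i'y+(s+\tau_i)d\quad\text{whenever }y+sd\in W_i. \tag{3.10}$$

Comparing two points at the same large $s$ shows that $U_i'$ is nonexpansive, and averaged if $U_i$ is. By (3.9) and (3.10), the $U_i'$ satisfy the hypothesis of (3.8).

They also have property (P). Indeed, let $V\subset H'$ be a subspace, let $\xi=P_V(y_1-U_i'y_1)$, and let $y\in H'$. For large $s$, the point $y_1+sd$ solves

$$P_{V+\mathbb Rd}(x-U_ix)=\xi-\tau_id.$$

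So this equation has a solution $x=y'+s'd$ with $y'\in y+V$. Its $d$-component says that $x\in W_i$, and then (3.10) gives $P_V(y'-U_i'y')=\xi$.

By the induction hypothesis, $U_r'\cdots U_1'$ has a fixed point $y$. For large $s$ we may apply (3.10) $r$ times, obtaining

$$U_r\cdots U_1(y+sd)=y+\Big(s+\sum\tau_i\Big)d=y+sd.$$

This contradiction proves (3.8).

Replacing $U_r$ by $U_r+v$ preserves all hypotheses on the mappings. So (3.8) yields

$$\sum_i\operatorname{conv}\operatorname{ran}(I-U_i)\subset\operatorname{ran}(I-U_r\cdots U_1)\subset\sum_i\operatorname{ran}(I-U_i),$$

where the second inclusion follows by telescoping. This proves (1.3), and the case $r=1$ gives convexity. Finally, $P_L$ has property (P) by Proposition 3.5. Applying (1.3) to $U_1,\dots,U_r,P_L$ and using (b), we see that $U_r\cdots U_1$ has property (P). $\square$

When all factors are averaged and piecewise affine, the ranges are closed and (1.3) already follows from [4]. Theorem 3.6 also covers analytic factors and mixtures of the two types, whose ranges need not be closed.

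**Corollary 3.7.** *Let $\dim H<\infty$ and assume* (H) *and* (i)–(iii). *Suppose that each of $S$, $A$ and $M$ is either polyhedral or a real-analytic mapping $H\to H$. Then $\mathcal R=\Pi$. Thus* (1.2) *converges for every $m\ge1$ and $\lambda\in(0,2\alpha)$, whether or not a common solution exists.*

*Proof.* If $M$ is polyhedral, so is $J_M^\lambda$. If $M$ is analytic, so is $J_M^\lambda$, by the inverse function theorem. Proposition 3.5 and Theorem 3.6 show that $S$ and $T_\lambda$ have property (P). By (H), zero belongs to $\operatorname{ran}(I-S)$ and to $\operatorname{ran}(I-T_\lambda)$. By (1.3) it belongs to $\operatorname{ran}(I-ST_\lambda^m)$, and Theorem 3.1 applies. $\square$

The corollary does not extend to semialgebraic data.

**Example 3.8.** On $\mathbb R^2\times\mathbb R$, let $\alpha=1$, $M=0$, $A=\operatorname{diag}(\frac12,\frac14,0)$ and $y^*=(\frac13,\frac23)$. Let $S=P_C$, where $C$ is the second-order cone

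$$C=\{(y,s):s\ge0,\ y_1+y_2\ge1,\ s(y_1+y_2-1)\ge\|y-y^*\|^2\}.$$

The fixed points of $ST_\lambda^m$ are the minimizers of $(1-t_1)y_1^2+(1-t_2)y_2^2$ over $C$. The image of $C$ in the $y$-plane is $\{y_1+y_2>1\}\cup\{y^*\}$. The unique minimizer over the closed half-plane lies on its boundary, and it equals $y^*$ exactly when $1-t_1=2(1-t_2)$. This holds for $m=1$. It fails for $m\ge2$, because $q\mapsto1-(1-\lambda q)^m$ is then strictly concave on $[0,\frac12]$.

Hence $\mathcal R=\{1\}\times(0,2)$. For every admissible step size, the one-step scheme of [14] converges and the two-step scheme is unbounded.

## 4. Applications

Let $g_1,\dots,g_N:\mathbb R^\nu\to\mathbb R$ be convex functions with $1/\alpha$-Lipschitz gradients. *Local gradient descent*, the deterministic form of federated averaging, is the iteration

$$x_{n+1}=G_{m,\lambda}x_n,\qquad G_{m,\lambda}=\frac1N\sum_{j=1}^N(I-\lambda\nabla g_j)^m. \tag{4.1}$$

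Take $H=(\mathbb R^\nu)^N$, $M=0$ and $A=(\nabla g_1,\dots,\nabla g_N)$, and let $S$ be the projection onto the diagonal $\Delta$. Then $G_{m,\lambda}$ is the restriction of $ST_\lambda^m$ to $\Delta$.

For $(m,\lambda)\in\Pi$ this mapping is averaged. So (4.1) converges if $G_{m,\lambda}$ has a fixed point, and otherwise $\|x_n\|\to\infty$ [1]. A fixed point is known to exist under strong convexity [10, 11], and its existence is assumed in the general case [10, Assumption 2.2]. Bounds on objective values, such as those in [9], do not settle the question.

**Theorem 4.1.** *Suppose that each $\nabla g_j$ is real-analytic or piecewise affine. Then, for every $(m,\lambda)\in\Pi$, the sequence* (4.1) *converges if and only if $g_1+\dots+g_N$ has a minimizer.*

*Proof.* The mapping $T_\lambda$ is the composition of $N$ averaged mappings, each of which performs the gradient step in one block. Each is analytic or piecewise affine. By Theorem 3.6, $T_\lambda$ has property (P), the set $K=\operatorname{ran}A$ is convex, and

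$$\operatorname{ran}(I-ST_\lambda^m)=\Delta^\perp+m\lambda K.$$

Thus a fixed point exists exactly when $K\cap\Delta^\perp\ne\emptyset$. This condition does not involve $(m,\lambda)$. For $m=1$, the fixed points of $G_{m,\lambda}$ are the minimizers of $\sum g_j$. $\square$

The individual functions need not have minimizers. The theorem applies, for example, when each $g_j$ is an unregularized least-squares, logistic, softmax, Huber or squared-hinge loss of a linear model. It fails completely for $C^\infty$ losses.

**Theorem 4.2.** *Let $\mathcal E\subset\Pi$ be an $F_\sigma$ set whose first row is $(0,2\alpha)$. There are convex $C^\infty$ functions $g_1,g_2$ on $\mathbb R^4$ with $1/\alpha$-Lipschitz gradients such that $g_1$, $g_2$ and $g_1+g_2$ all have minimizers, and, from every starting point,* (4.1) *converges for $(m,\lambda)\in\mathcal E$ and tends to infinity in norm for $(m,\lambda)\in\Pi\setminus\mathcal E$.*

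*Proof.* Take $\ell=3$. Let $g_1$ be the function $g$ in (3.2), for a set $\Omega\ni0$ chosen below, and let $g_2(y,s)=\frac{q_3}2\|y-p\|^2$. Both have minimizers.

Steps for $g_2$ preserve the last coordinate, and steps for $g_1$ never decrease it. As in the proof of (3.3), $G_{m,\lambda}$ therefore has a fixed point if and only if $D_\lambda^k\hat y\in\Omega$ for $0\le k<m$. Here $\hat y=\hat y(m,\lambda)$ is determined by

$$(1-t_i)\hat y_i=(1-t_3)(1-\hat y_i),\qquad i=1,2,3.$$

Define $\Omega$ by (3.4), with $\hat y$ in place of $y$. We have $\hat y_3=\frac12$, whereas the points with $k\ge1$ have third coordinate less than $\frac12$. So a fixed point exists exactly when $\hat y(m,\lambda)\in\hat y(\mathcal E)$.

The point $\hat y$ determines the ratios $(1-t_i)/(1-t_3)$. By Lemma 2.7(2), the last condition is equivalent to $(m,\lambda)\in\mathcal E$. In particular $G_{1,\lambda}$ has a fixed point, which minimizes $g_1+g_2$. $\square$
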